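# How Far Can the Zeros Move a Modeling Filter? The Minimum Entropy of a Rational Covariance Extension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive definite scalar covariance window $c_0,\dots,c_n$ is matched by exactly one minimum-phase filter of degree at most $n$ for each choice of spectral zeros. We ask how far below its maximum the entropy can be pushed when $m$ zeros are free and the others remain at the origin. If the free zeros range over the complex unit disc, the answer is $m\eta^{1/m}$ up to absolute constant factors, for every window and all $1\le m\le n$. Here $\eta$ is the largest modulus among the last $m$ Schur parameters. We also find the exact asymptotics for fixed $m$ as $\eta\to0$, and the corresponding two-sided law for real windows and real filters. As a consequence, for each purely nondeterministic process with exactly known covariances, we characterize how many zeros may be placed arbitrarily without destroying convergence to the true filter as $n\to\infty$. For a coercive ARMA spectrum whose largest spectral zero has modulus $\rho>0$, the critical number of complex zeros is $n\log(1/\rho)/\log n$. Under a flatness hypothesis on the numerators, a given array of zeros yields convergence for all such processes if and only if its Blaschke sums diverge.

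**Key words.** rational covariance extension, spectral zeros, Schur parameters, entropy, prediction error, consistency

**AMS subject classifications.** 30E05, 42C05, 60G25, 62M15, 93E12

## 1. Introduction

A finite window of covariance lags does not determine a stationary process, even if the degree of the model is bounded. Georgiou [7] discovered that the remaining freedom includes an arbitrary choice of the zeros of the modeling filter. Byrnes, Lindquist, Gusev, and Matveev [4] proved that the zeros account for all of it, and Byrnes, Gusev, and Lindquist [2] showed how to compute each filter by convex optimization. The speech examples in [2] display the benefit: well-placed zeros produce notches that the maximum entropy filter misses.

This parameterization says that the family of solutions is a cell, but it does not say how large the cell is. For white noise data every zero is cancelled by a pole, and all parameters give the same spectrum. For the speech data they give visibly different spectra. It is therefore natural to ask which feature of the window decides how much the zeros can accomplish. The same question governs consistency, since zeros that can still change the model when the window is long can also lead it away from the truth.

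Several neighboring questions have been studied. The decay of the Schur parameters of a single solution was related to its zeros in [7, 4, 5]. The geometry of the solution set in the coordinates of Kimura [12] and Georgiou was examined in [3], and shaping limitations caused by a degree bound in control were examined in [14]. The work closest in purpose is that of Karlsson and Georgiou [11], who compute the diameter of the set of *all* matching spectra in certain weakly continuous metrics. They observe that total variation gives no information for that set, and they leave aside uncertainty under structural assumptions. We are not aware of an earlier two-sided estimate for the size of the degree-constrained family.

In section 2 we measure this size by the loss of entropy and state the main results. In section 3 we express the loss through two polynomials whose degrees are bounded by the number of free zeros. The upper estimate follows quickly. The lower estimate is the main difficulty, because it must hold for every window and the poles respond nonlinearly to the zeros. It is proved in section 4 by playing multiple zeros at different points of the unit circle against each other. Section 5 treats real filters, for which the law is different. In section 6 we let the window grow.

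## 2. The Minimum Entropy Problem

We write $\int F$ for the mean of $F$ over the unit circle $\mathbb T$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the associated inner product and norm, and $\mathcal P_k$ for the polynomials of degree at most $k$. Our variable $z$ is the unit delay, that is, the $z^{-1}$ of [2]. Stable filters therefore belong to the Hardy space $H^2$ of the disc [6].

A *window* is a sequence $c_0,\dots,c_n$ whose Hermitian Toeplitz matrix is positive definite. A spectral density $\Phi$ *matches* it if $\int z^{-k}\Phi=c_k$ for $0\le k\le n$. We recall some classical facts [16]. All matching densities define the same inner product on $\mathcal P_n$. The orthonormal polynomials $\varphi_k$ and their reversals $\varphi_k^*(z)=z^k\overline{\varphi_k(1/\bar z)}$ satisfy

$$\sqrt{1-|\gamma_k|^2}\,\varphi_{k+1}=z\varphi_k-\bar\gamma_k\varphi_k^*,\qquad 0\le k<n,\tag{2.1}$$

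where the *Schur parameters* $\gamma_k$ lie in the open unit disc. The leading coefficient of $\varphi_k$ is $r_k^{-1/2}$, where $r_k=c_0\prod_{j<k}(1-|\gamma_j|^2)$. The polynomial $\varphi_n^*$ has no zeros in the closed disc, and the matching density of maximum entropy is $\Phi_{\rm ME}=|\varphi_n^*|^{-2}$.

For $1\le m\le n$, let $\mathcal S_m$ be the set of polynomials

$$\sigma(z)=\prod_{j=1}^m(1-\bar\zeta_jz),\qquad |\zeta_j|<1.$$

The points $\zeta_j$ are the *spectral zeros*. Adding spectral zeros at the origin shows that $\mathcal S_m\subset\mathcal S_n$.

**THEOREM 2.1** (see [7, 4, 2], and [8, 9] for complex data). *For each window and each $\sigma\in\mathcal S_n$ there is a unique $a\in\mathcal P_n$, with $a(0)>0$ and no zeros in the closed disc, such that $\Phi_\sigma=|\sigma/a|^2$ matches the window.*

We call $w_\sigma=\sigma/a$ the modeling filter and define its *entropy loss* by

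$$\mathcal E(\sigma)=\int\log\Phi_{\rm ME}-\int\log\Phi_\sigma=\log\frac{r_n}{w_\sigma(0)^2}.\tag{2.2}$$

Thus the prediction error variance of the model is $r_ne^{-\mathcal E(\sigma)}$. Since $\int\Phi_\sigma/\Phi_{\rm ME}=1$, the loss is also the Itakura–Saito divergence of $\Phi_\sigma$ from $\Phi_{\rm ME}$. Without a degree constraint it can be arbitrarily large. Our problem is to estimate

$$\mathcal E_m=\sup_{\sigma\in\mathcal S_m}\mathcal E(\sigma).$$

For a real window we also consider the supremum $\mathcal E_m^{\mathbb R}$ over those $\sigma\in\mathcal S_m$ that have real coefficients. Put

$$\eta=\max_{1\le j\le m}|\gamma_{n-j}|,\qquad \Gamma_l(\zeta)=\sum_{j=0}^{l-1}\binom{l-1}{j}\gamma_{n-1-j}\,\zeta^j\quad(1\le l\le m).$$

Throughout, $C$ denotes a positive *absolute* constant, which may change from one occurrence to the next.

**THEOREM 2.2.** *For every window and all $1\le m\le n$,*

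$$C^{-1}m\,\eta^{1/m}\le\mathcal E_m\le32\,m\,\eta^{1/m}.$$

Every stable invertible ARMA model of orders at most $(n,m)$ is one of the filters $w_\sigma$ for its own window. The theorem therefore bounds the error made by stopping the Levinson algorithm at order $n$, using only the last $m$ reflection coefficients. It also says that there is no window for which this bound can be improved by more than a constant factor.

**THEOREM 2.3.** *Fix $m$. As $\eta\downarrow0$, uniformly in $n\ge m$ and in the other Schur parameters,*

$$\mathcal E_m=\frac{1+o(1)}{\sin(\pi/2m)}\,\max_{\zeta\in\mathbb T}|\Gamma_m(\zeta)|^{1/m}.$$

A real numerator can gather all its zeros at one point of $\mathbb T$ only if that point is $\pm1$. The relevant quantity is then formed from iterated sums and differences of the Schur parameters:

$$\Delta=\max\big\{|\Gamma_l(\zeta)|^{1/l}:\ \zeta=\pm1,\ m/2<l\le m\big\}.$$

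**THEOREM 2.4.** *For every real window and all $1\le m\le n$,*

$$C^{-1}m\Delta\le\mathcal E_m^{\mathbb R}\le Cm\Delta,\qquad C^{-1}\eta^{2/m}\le\Delta\le2\eta^{1/m}.$$

The two laws can differ. If $m=3$ and the last three Schur parameters are $-t,0,t$ with $t>0$, then $\mathcal E_3$ is of order $t^{1/3}$, while $\mathcal E_3^{\mathbb R}$ is of order $t^{1/2}$.

## 3. A Polynomial Formula for the Entropy Loss

Set $\delta=\eta^{1/m}<1$. For a polynomial $p$, let $\|p\|$ be the sum of the moduli of its coefficients $p_j$. Fixed powers of $m$ will be absorbed into factors $C^m$.

Let $Sp=(p-p(0))/z$. For a power series $h=\sum h_jz^j$ and a point $\xi\in\mathbb T$, define operators on polynomials by

$$T_hp=\sum_{j\ge0}\bar h_jS^jp,\qquad R_\xi p=\frac{p-p(\xi)}{z-\xi}=\sum_{j\ge1}\xi^{j-1}S^jp.$$

All these operators commute. We have $T_{hk}=T_hT_k$ and $\langle T_hp,k\rangle=\langle p,hk\rangle$. For $p\in\mathcal P_m$ we have $\|T_hp\|\le\|p\|\sum_{j\le m}|h_j|$. The number $(R_\xi^kp)(\xi)$ is the $k$th Taylor coefficient of $p$ at $\xi$.

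The window enters through the Blaschke product

$$B=z\varphi_n/\varphi_n^*=\sum_{j\ge0}\beta_jz^{j+1}.$$

Let $\lambda$ be the linear functional on $\mathcal P_{m-1}$ with $\lambda(z^j)=\bar\beta_j$. For $p\in\mathcal P_m$, a check on monomials gives

$$(T_Bp)(\xi)=\lambda(R_\xi p),\tag{3.1}$$

$$(T_Bp)(z)=p(z)\sum_{j<m}\bar\beta_jz^{-j-1}+O(1/z)\qquad(z\to\infty).\tag{3.2}$$

For $\zeta\in\mathbb T$ and $1\le l\le m$, put $\Lambda_l(\zeta)=\lambda\big((1-\bar\zeta z)^{l-1}\big)$. Finally, let $\beta=\max_{j<m}|\beta_j|$.

**LEMMA 3.1.** *We have $(\delta/4)^m\le\beta\le m\eta$ and*

$$|\Lambda_l(\zeta)+\Gamma_l(-\bar\zeta)|\le C^m\delta^{3m}.\tag{3.3}$$

*Proof.* By (2.1), the functions $b_k=\varphi_k/\varphi_k^*$ satisfy $b_{k+1}=(zb_k-\bar\gamma_k)/(1-\gamma_kzb_k)$. We shall use the inequality $|x-y|/|1-\bar yx|\le|x|+|y|$ for $|x|,|y|<1$.

Run the last $m$ steps of the recursion starting from $s_0=0$ instead of $b_{n-m}$, and call the results $s_1,\dots,s_m$. By induction, $s_i\equiv b_{n-m+i}$ modulo $z^i$ and $\|s_i\|_\infty\le i\eta$. Hence $\beta\le m\eta$. Each step has the form

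$$s_{i+1}=zs_i-\bar\gamma+\gamma zs_is_{i+1},\qquad\gamma=\gamma_{n-m+i}.$$

Summing the cubic terms gives $|\beta_j+\bar\gamma_{n-1-j}|\le(m\eta)^3$ for $j<m$, which implies (3.3).

It remains to show that $\eta\le2^mm\beta$, and we may assume that the right side is less than one. Apply the Schur algorithm

$$t_{i+1}=\frac{t_i-t_i(0)}{z\,(1-\overline{t_i(0)}\,t_i)}$$

to $t_0=\sum_{j<m}\beta_jz^j$. Each step at most doubles the supremum norm, and $t_i\equiv b_{n-i}$ modulo $z^{m-i}$. Therefore $|\gamma_{n-1-i}|=|t_i(0)|\le2^im\beta$ for $i<m$. ☐

Given $\sigma\in\mathcal S_m$, define

$$u=\varphi_n^*w_\sigma,\qquad D=T_u\sigma\in\mathcal P_m,\qquad N=T_BD\in\mathcal P_{m-1}.$$

The linear relation between $N$ and $D$ is a form of the Kimura–Georgiou parameterization. The second identity in (3.4) below is a form of the known invariance of spectral zeros under the Schur algorithm [7, 5]. We give a direct proof, which also supplies the bounds we need.

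**PROPOSITION 3.2.** *The polynomial $D$ has no zeros in the closed disc, and on $\mathbb T$*

$$\sigma/u=D-BN,\qquad |D|^2=|\sigma|^2+|N|^2.\tag{3.4}$$

*Moreover,*

$$\mathcal E(\sigma)=2\log D(0)=\int\log\Big(1+\frac{|N|^2}{|\sigma|^2}\Big),\tag{3.5}$$

$$\|D\|\le4^m,\qquad\|N\|\le(16\delta)^m,\qquad|D_j-\sigma_j|\le\|\sigma\|_2\sqrt{\mathcal E(\sigma)}.\tag{3.6}$$

*Proof.* The orthogonal complement of $BH^2$ in $H^2$ is $K=\{q/\varphi_n^*:q\in\mathcal P_n\}$, and the projection of $D$ onto $K$ is $D-BN$. For $k=q/\varphi_n^*\in K$, covariance matching gives

$$\langle D,k\rangle=\langle\sigma,\sigma q/a\rangle=\int a\bar q\,\Phi_\sigma=\int a\bar q\,\Phi_{\rm ME}=\langle a/\varphi_n^*,k\rangle.$$

Hence $D-BN=a/\varphi_n^*=\sigma/u$. For $j\ge0$ it follows that

$$\langle D,z^jD\rangle-\langle N,z^jN\rangle=\langle D,z^j(D-BN)\rangle=\langle\sigma,z^j\sigma\rangle,$$

which proves the second identity in (3.4). In particular $|BN|<|D|$ on $\mathbb T$. By Rouché's theorem $D$ has as many zeros in the disc as $a/\varphi_n^*$, namely none.

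Since $B(0)=0$, we have $D(0)=1/u(0)=e^{\mathcal E(\sigma)/2}$. Jensen's formula now gives (3.5).

Covariance matching also gives $\|u\|_2=1$, so that $\|u-1\|_2^2=2-2u(0)\le\mathcal E(\sigma)$. The first and third bounds in (3.6) follow from $D_j=\langle\sigma,z^ju\rangle$ and $\|\sigma\|_2\le2^m$. Finally, $\|N\|\le m\beta\|D\|\le m^24^m\eta\le(16\delta)^m$. ☐

For $|\zeta|\le1$ and $t\ge0$ we have $|1-\bar\zeta z|^2+t^2\le|1+t-\bar\zeta z|^2$ on $\mathbb T$, and hence

$$\int\log\Big(1+\frac{t^2}{|z-\zeta|^2}\Big)\le2\log(1+t)\le2t.\tag{3.7}$$

Since $1+\prod x_j\le\prod(1+x_j)$ for $x_j\ge0$, this implies

$$\int\log\Big(1+\frac{t^{2m}}{|\sigma|^2}\Big)\le2mt.\tag{3.8}$$

This is an integrated estimate of Cartan type; a bound of the same shape is used for rational approximants in [1]. Taking $t=16\delta$ and using (3.5) and (3.6), we obtain *the upper bound in Theorem 2.2*. The same estimate limits the width of the notches that the zeros can produce.

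**COROLLARY 3.3.** *For each $\sigma\in\mathcal S_m$, the inequality $|\log(\Phi_\sigma/\Phi_{\rm ME})|\le2^{1-m}$ holds outside a subset of $\mathbb T$ of normalized measure at most $87\,\eta^{1/m}$.*

*Proof.* By (3.4), $\big|\log|u|\big|\le\log\big((|D|+|N|)/|\sigma|\big)\le|N|/|\sigma|$. Applying (3.8) with $et$ in place of $t$ shows that the set $\{|\sigma|\le t^m\}$ has measure at most $et$. Take $t=32\delta$. ☐

**REMARK 3.4.** For $m=1$, comparison of coefficients in (3.4) shows that $x=e^{\mathcal E(\sigma)}\ge1$ satisfies $(x-1)(x-|\zeta_1|^2)=\eta^2|\zeta_1|^2$. Thus $\mathcal E_1=\log(1+|\gamma_{n-1}|)$ exactly.

## 4. Multiple Zeros on the Unit Circle

Fix $\zeta\in\mathbb T$, apply Proposition 3.2 to $(1-\rho\bar\zeta z)^m$, and let $\rho\uparrow1$ along a sequence for which $D$ converges. We call the limit $(\sigma,D,N)$, in which $\sigma=(1-\bar\zeta z)^m$, a *boundary triple at $\zeta$*, and we call $2\log D(0)$ its loss. The loss is at most $\mathcal E_m$. If the window is real and $\zeta=\pm1$, it is at most $\mathcal E_m^{\mathbb R}$.

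Since $D(0)\ge1$, Hurwitz's theorem shows that $D$ has no zeros in the open disc. The relations $N=T_BD$ and $|D|^2=|\sigma|^2+|N|^2$ pass to the limit. So do (3.5), by Jensen's formula, and (3.6), with the loss in place of $\mathcal E(\sigma)$. The identity $T_{1/u}N=T_B\sigma$ involves only finitely many Taylor coefficients, so by (3.4) it becomes

$$T_B\sigma=T_{D/\sigma}N-T_{BN/\sigma}N.\tag{4.1}$$

We first show that a small loss forces $D$ and $N$ to be small wherever $\sigma$ is small.

**LEMMA 4.1.** *Let $(\sigma,D,N)$ be as in Proposition 3.2 or a boundary triple, and suppose that its loss is at most $ms$, where $s>0$. Then, for $\xi\in\mathbb T$ and $|z-\xi|\le2s$,*

$$|D(z)|,\ |N(z)|\le C^m\prod_{j=1}^m\big(|\xi-\zeta_j|+s\big).$$

*Proof.* For $s\ge1/2$ this follows from (3.6). Let $s<1/2$. By the maximum principle, $|\sigma|\le|D|$ and $|N|\le|D|$ in the unit disc. Thus $\log|D/\sigma|^2$ is a nonnegative harmonic function whose value at the origin is at most $ms$. By Harnack's inequality it is at most $2ms/(1-|z|)$. On the disc of radius $s$ centered at $(1-2s)\xi$ we therefore have

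$$|N|\le|D|\le e^m|\sigma|\le e^m\prod_j\big(|\xi-\zeta_j|+3s\big).$$

Multiplying the radius by four increases the maximum modulus of an element of $\mathcal P_m$ by at most $4^m$. The enlarged disc contains $\{|z-\xi|\le2s\}$. ☐

**LEMMA 4.2.** *If a boundary triple at $\zeta$ has loss at most $m\varepsilon$, where $0<\varepsilon\le1$, then*

$$|\Lambda_l(\zeta)|\le C^m\big(\varepsilon^l+\delta^{3m}\big),\qquad1\le l\le m.$$

*Proof.* Write $R=R_\zeta$. We apply $R^{m-l}$ to (4.1) and evaluate at $\zeta$. By (3.1), the left side becomes $\lambda(R^{m-l+1}\sigma)$, which has modulus $|\Lambda_l(\zeta)|$.

Expand $D=\sum_{i=0}^me_i(1-\bar\zeta z)^{m-i}$. By Lemma 4.1 and Cauchy's estimates,

$$|e_i|\le C^m\varepsilon^i,\qquad|(R^kN)(\zeta)|\le C^m\varepsilon^{m-k}\quad(k\ge0).$$

Since $T_{1/(1-\bar\zeta z)}=I+\zeta R$, we have $T_{D/\sigma}=\sum_i\bar e_i(I+\zeta R)^i$. The first term on the right of (4.1) thus contributes at most

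$$C^m\sum_{i=0}^m\varepsilon^i\sum_{k=0}^i\binom ik\varepsilon^{l-k}\le C^m\varepsilon^l.$$

The Taylor coefficients of $1/\sigma$ at the origin up to order $m$ are at most $4^m$ in modulus. Hence $\|T_{BN/\sigma}N\|\le C^m\beta\|N\|^2\le C^m\delta^{3m}$. This bounds the second contribution, because every Taylor coefficient at $\zeta$ of a polynomial $p\in\mathcal P_m$ is at most $2^m\|p\|$ in modulus. ☐

The cubic term in Lemma 4.2 is harmless only when $\delta$ is already known to be small. To establish this we compare two different filters for the same window.

**LEMMA 4.3.** *If boundary triples at $1$ and at $-1$ both have loss at most $m\varepsilon$, where $0<\varepsilon\le1$, then $\delta\le C\varepsilon^{1/4}$.*

*Proof.* Denote the triples by $(\sigma_\pm,D_\pm,N_\pm)$, where $\sigma_\pm=(1\mp z)^m$, and put

$$V=N_+D_--N_-D_+.$$

By (3.2), $V$ has degree at most $m-1$. By Lemma 4.1 and (3.6), $|V|\le(C\varepsilon)^m$ on both discs $|z\mp1|\le\varepsilon$. These discs cover the set $|z^2-1|\le\varepsilon$. Outside that set, $V^2/(z^2-1)^m$ is analytic and vanishes at infinity. The maximum principle therefore gives $|V|\le(C\sqrt\varepsilon)^m$ on $\mathbb T$.

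It follows that the function

$$W=|N_+|^2|1+z|^{2m}-|N_-|^2|1-z|^{2m}=|N_+D_-|^2-|N_-D_+|^2$$

satisfies $|W|\le C^m|V|\le(C\sqrt\varepsilon)^m$ on $\mathbb T$. On the circle, $X_\pm=z^{m-1}|N_\pm|^2$ and $Y=z^{2m-1}W$ agree with polynomials of degrees at most $2m-2$ and $4m-2$, respectively, and

$$Y=X_+(1+z)^{2m}-(-1)^mX_-(1-z)^{2m}.$$

Thus $X_+$ is the Taylor polynomial of order $2m-1$ of $Y/(1+z)^{2m}$ at $z=1$. On $|z-1|\le1$ this quotient is bounded by $2^{4m}\max_{\mathbb T}|W|$. Cauchy's estimates now give

$$\|N_+\|^2\le(C\sqrt\varepsilon)^m.$$

By (4.1) and (3.6), $\|T_B\sigma_+\|\le C^m\|N_+\|$. By (3.2), the numbers $\bar\beta_0,\dots,\bar\beta_{m-1}$ are the first $m$ coefficients in the expansion of $(T_B\sigma_+)/\sigma_+$ at infinity, so $\beta\le4^m\|T_B\sigma_+\|$. Together with Lemma 3.1, these inequalities give $\delta^{2m}\le(C\sqrt\varepsilon)^m$. ☐

*Proof of the lower bound in Theorem 2.2.* It suffices to prove that $\delta\le C\varepsilon$ whenever $\varepsilon>\mathcal E_m/m$. Let $\varepsilon_0\le1$ be a small absolute constant. If $\varepsilon\ge\varepsilon_0$, the claim follows from $\delta<1$.

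Let $\varepsilon<\varepsilon_0$. As a polynomial in $\bar\zeta$, the function $\Lambda_m$ has coefficients of modulus $\binom{m-1}j|\beta_j|$. Hence $\max_{\mathbb T}|\Lambda_m|\ge\beta\ge(\delta/4)^m$, and Lemma 4.2 gives

$$\delta\le C(\varepsilon+\delta^3).$$

By Lemma 4.3, $\delta^2\le C\sqrt{\varepsilon_0}$. For small enough $\varepsilon_0$ the cubic term can be absorbed into the left side. ☐

*Proof of Theorem 2.3.* Let $I_m(t)=\int\log(1+t^2|1-z|^{-2m})$. The substitution $z=\exp(it^{1/m}x)$ and dominated convergence show that, as $t\downarrow0$,

$$t^{-1/m}I_m(t)\to\frac1{2\pi}\int_{-\infty}^\infty\log(1+x^{-2m})\,dx=\frac1{\sin(\pi/2m)}.\tag{4.2}$$

We also have

$$\int\log(1+t^2/|\sigma|^2)\le I_m(t),\qquad\sigma\in\mathcal S_m.\tag{4.3}$$

Indeed, convexity of $y\mapsto\log(1+t^2e^y)$ reduces (4.3) to the case of equal $\zeta_j$. The left side is then the mean of the subharmonic function $\log(|1-z|^{2m}+t^2)$ over the circle of radius $|\zeta_1|$, and such means increase with the radius.

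Consider a sequence of windows with $0<\eta\to0$, and put $G=\max_{\mathbb T}|\Gamma_m|$, so that $\eta\le G\le2^m\eta$. All losses tend to zero by Theorem 2.2. Hence (3.6) gives $N=T_B\sigma+o(G)$ and $\|N\|=O(G)$, uniformly over all triples. Fix $0<\tau<1$.

For the lower estimate, take a boundary triple at a point $\zeta$ with $|\Gamma_m(-\bar\zeta)|=G$. By (3.1) and (3.3), $|N(\zeta)|=(1+o(1))G$. Eventually, therefore, $|N|\ge(1-\tau)G$ on an arc centered at $\zeta$ whose length depends only on $m$ and $\tau$. By (3.5),

$$\mathcal E_m\ge I_m((1-\tau)G)-O(G^2).$$

For the upper estimate, take any sequence of numerators and pass to a subsequence along which each $\zeta_j$ converges. Suppose first that all the limits equal one point $\zeta\in\mathbb T$. Then eventually $|N|\le(1+\tau)G$ on a fixed arc about $\zeta$, and (4.3) gives

$$\mathcal E(\sigma)\le I_m((1+\tau)G)+O(G^2).$$

Otherwise $\mathbb T$ is covered by finitely many arcs, on each of which some factor of $\sigma$ is eventually bounded away from zero. Each arc contributes at most $I_{m-1}(O(G))=o(G^{1/m})$, where $I_0(t)=\log(1+t^2)$. Since $\tau$ is arbitrary, (4.2) completes the proof. ☐

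## 5. Real Modeling Filters

In this section the window is real. We begin with the comparison between $\Delta$ and $\delta$ stated in Theorem 2.4. Put $h=\lfloor m/2\rfloor$.

**LEMMA 5.1.** *We have $C^{-1}\delta^2\le\Delta\le2\delta$ and*

$$|\Lambda_l(\pm1)|\le C^m\Delta^{\max(l,\,m/2)},\qquad1\le l\le m.\tag{5.1}$$

*Proof.* The bound $|\Gamma_l(\pm1)|\le2^l\eta$ gives $\Delta\le2\delta\le2$.

For $j<m$, let $A$ be the Taylor polynomial of degree less than $h$ of $z^j/(1+z)^h$ at $z=1$, with $A=0$ if $h=0$. Cauchy's estimates give $\|A\|\le C^m$. Both $A(1+z)^h$ and $z^j-A(1+z)^h$ belong to $\mathcal P_{m-1}$, and the latter is divisible by $(1-z)^h$. Hence $z^j$ is a combination of the polynomials $(1\pm z)^{l-1}$, $h<l\le m$, with coefficients of modulus at most $C^m$. The functional $z^i\mapsto\gamma_{n-1-i}$ takes these polynomials to $\Gamma_l(\pm1)$. Consequently $\eta\le C^m\Delta^{m/2}$, that is, $\delta^2\le C\Delta$.

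For $l>m/2$, (5.1) follows from (3.3) and $\delta^{3m}\le C^m\Delta^m$. For $l\le m/2$ it follows from $|\Lambda_l|\le2^m\beta\le C^m\eta$. ☐

*Proof of the lower bound in Theorem 2.4.* Let $\varepsilon>\mathcal E_m^{\mathbb R}/m$. Since $\Delta\le2$, we may again assume that $\varepsilon<\varepsilon_0$ for a small absolute constant $\varepsilon_0$. Lemma 4.2 at $\zeta=\pm1$ and (3.3) give $|\Gamma_l(\pm1)|\le C^m(\varepsilon^l+\delta^{3m})$. Taking $l$th roots for $l>m/2$ and using Lemma 5.1, we obtain

$$\Delta\le C(\varepsilon+\delta^3)\le C(\varepsilon+\delta\Delta).$$

By Lemma 4.3, $\delta\le C\varepsilon_0^{1/4}$. The last term can therefore be absorbed, and $\Delta\le C\varepsilon$. ☐

*Proof of the upper bound in Theorem 2.4.* If $m=1$, then $\Delta=\delta$ and Theorem 2.2 applies. Let $m\ge2$, let $\sigma\in\mathcal S_m$ be real, and put $\varepsilon=\mathcal E(\sigma)/m\le32$. If $\Delta=0$, then $\delta=0$ and $\varepsilon=0$. We may thus assume that $0<\Delta\le\varepsilon$.

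Fix $\xi\in\mathbb T\setminus\{\pm1\}$. Let $\zeta$ be a nearest one of the points $\pm1$, and set

$$d=|\xi-\zeta|,\qquad s=\max(2d,\varepsilon),\qquad\omega=\prod_j\big(|\xi-\zeta_j|+s\big).$$

On the circle $|z-\zeta|=s$ we have $s/2\le|z-\xi|\le2s$, so Lemma 4.1 gives $|R_\xi D|\le C^m\omega/s$ there. The coefficient of $(1-\bar\zeta z)^{l-1}$ in $R_\xi D$ therefore has modulus at most $C^m\omega s^{-l}$. Now $N(\xi)=\lambda(R_\xi D)$ by (3.1), and $\Delta\le s\le32$. Hence (5.1) gives $|N(\xi)|\le C^m\omega(\Delta/s)^{m/2}$, or

$$\frac{|N(\xi)|^2}{|\sigma(\xi)|^2}\le C^m\Big(\frac\Delta s\Big)^m\prod_{j=1}^m\Big(1+\frac s{|\xi-\zeta_j|}\Big)^2.\tag{5.2}$$

We claim that the right side is at most

$$\prod_{j\in J}C\Delta\varepsilon\big(d^{-2}+|\xi-\zeta_j|^{-2}\big)\tag{5.3}$$

for some nonempty set $J\subset\{1,\dots,m\}$. If $s=\varepsilon$, this holds with $J$ the full set, because $1\le\varepsilon/d$.

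Suppose that $s=2d$. As $\sigma$ is real, at most $h$ of the $\zeta_j$ lie strictly on the same side of the real axis as $\xi$. Choose a set $J$ of exactly $h$ indices that includes all of these. For $j\notin J$ we have $|\xi-\zeta_j|\ge|\operatorname{Im}\xi|\ge d/\sqrt2$, so the corresponding factors in (5.2) are bounded by an absolute constant. The claim now follows from $(\Delta/s)^m\le(\Delta/s)^{2h}$, $m\le3h$, and $\Delta^2\le\Delta\varepsilon$.

In both cases (5.3) yields

$$\log\Big(1+\frac{|N(\xi)|^2}{|\sigma(\xi)|^2}\Big)\le\sum_{j=1}^m\ \sum_{x\in\{1,-1,\zeta_j\}}\log\Big(1+\frac{C\Delta\varepsilon}{|\xi-x|^2}\Big).$$

Integrating and using (3.5) and (3.7), we find $m\varepsilon\le Cm\sqrt{\Delta\varepsilon}$. Thus $\varepsilon\le C\Delta$. ☐

## 6. Convergence as the Window Grows

Consider a purely nondeterministic stationary process. Its spectral measure has a density $|w|^2$, where $w\in H^2$ is outer and $w(0)>0$, and $r_n\downarrow r_\infty=w(0)^2$ by Szegő's theorem. For $\sigma_n\in\mathcal S_n$, let $w_n$ be the modeling filter for the exact window $c_0,\dots,c_n$, and let $\mathcal E(\sigma_n)$ be its loss.

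**LEMMA 6.1.** *We have $w_n\to w$ in $H^2$ if and only if $\mathcal E(\sigma_n)\to0$.*

*Proof.* By (2.2), the loss tends to zero exactly when $w_n(0)\to w(0)$. This proves necessity.

Conversely, let $v$ be a weak limit point of $w_n$. For each polynomial $q$ we have $\|qw_n\|_2=\|qw\|_2$ when $n\ge\deg q$, so $\|qv\|_2\le\|qw\|_2$. Taking Fejér kernels for $|q|^2$ gives $|v|\le|w|$ almost everywhere. Since $w$ is outer, $|v/w|\le1$ in the disc, and $v(0)=w(0)$ forces $v=w$. Weak convergence and $\|w_n\|_2=\|w\|_2$ imply strong convergence. ☐

Call a sequence of integers $1\le m_n\le n$ *safe* for the process if $w_n\to w$ in $H^2$ for every choice of $\sigma_n\in\mathcal S_{m_n}$. For a real process, call it *safe for real filters* if this holds for every real choice. Let $\eta_n$ and $\Delta_n$ be the quantities of section 2 with $m=m_n$. Lemma 6.1 and Theorems 2.2 and 2.4 give the following criterion.

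**THEOREM 6.2.** *For a purely nondeterministic process, $(m_n)$ is safe if and only if $m_n\eta_n^{1/m_n}\to0$. If the process is real, $(m_n)$ is safe for real filters if and only if $m_n\Delta_n\to0$.*

In particular, $m_n=n$ is safe only for white noise. For every other process, $\eta_n^{1/n}\to1$. For all large $n$ there is then a matching filter of degree at most $n$ whose prediction error variance is below $c_0e^{-n/C}$. This filter can be taken real if the process is real.

**COROLLARY 6.3.** *For a purely nondeterministic process, suppose that $0<\kappa,\kappa_0<\infty$ and that one of the following holds:*

(i) $\displaystyle\limsup_{k\to\infty}\frac{\log|\gamma_k|}k=-\kappa_0$ *and* $\displaystyle m_n\sim\frac{\kappa n}{\log n}$;

(ii) $\displaystyle\limsup_{k\to\infty}\frac{\log|\gamma_k|}{\log k}=-\kappa_0$ *and* $\displaystyle m_n\sim\frac{\kappa\log n}{\log\log n}$.

*Then $(m_n)$ is safe if $\kappa<\kappa_0$ and is not safe if $\kappa>\kappa_0$. For a real process it is not safe for real filters if $\kappa>2\kappa_0$. The factor $2$ can be omitted if the $\gamma_k$ eventually have constant or alternating signs.*

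*Proof.* In both cases $n-m_n\sim n$, so

$$\limsup_{n\to\infty}\frac{\log\eta_n}{m_n\log m_n}=-\frac{\kappa_0}\kappa.$$

Apply Theorem 6.2, using $\Delta_n\ge C^{-1}\eta_n^{2/m_n}$ in the real case. Under the sign condition there is eventually no cancellation in one of the sums $\Gamma_{m_n}(\pm1)$, so $\Delta_n\ge\eta_n^{1/m_n}$. ☐

For a coercive rational spectrum whose largest spectral zero has modulus $\rho>0$, the theorem of Nevai and Totik [15] gives $\limsup|\gamma_k|^{1/k}=\rho$. Case (i) then applies with $\kappa_0=\log(1/\rho)$. For fractionally differenced white noise of order $d$, where $0<|d|<1/2$, one has $\gamma_k=d/(k+1-d)$ [10]. Here the critical number of zeros is only $\log n/\log\log n$, for both real and complex filters.

These thresholds concern the worst placement of the zeros. Many more zeros are harmless if they are spread out. The Blaschke sums in the next theorem are familiar from orthogonal polynomials with varying weights [13]. That theory, however, matches the moments of $|w/\sigma_n|^2$, which is a linear problem, rather than those of $|w|^2$.

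**THEOREM 6.4.** *Let $\sigma_n\in\mathcal S_n$ have spectral zeros $\zeta_{n1},\dots,\zeta_{nn}$, including those at the origin. Assume that $\sup_n\|\sigma_n\|_2<\infty$ and that the functions $\log|\sigma_n|$ are uniformly integrable on $\mathbb T$. Then $w_n\to w$ in $H^2$ for every purely nondeterministic process if and only if*

$$\sum_{j=1}^n\big(1-|\zeta_{nj}|\big)\to\infty.\tag{6.1}$$

*Proof.* Denote the sum by $M_n$, and let $\Pi_n=\sigma_n^*/\sigma_n$, where $\sigma_n^*=\prod_j(z-\zeta_{nj})$. This Blaschke product satisfies $\log|\Pi_n(z)|\le-(1-|z|)M_n/4$, while the mean of $\log|\Pi_n|$ over $|z|=1/2$ is at least $-2M_n$. Thus (6.1) holds exactly when $\Pi_n\to0$ locally uniformly. Since $\sigma_n(0)=1$ and $\|\sigma_n\|_2$ is bounded, this is equivalent to coefficientwise convergence of $\sigma_n^*$ to zero, that is, to

$$\|S^{n-k+1}\sigma_n\|\to0\quad\text{for each fixed }k\ge1.\tag{6.2}$$

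Assume (6.2), and apply Proposition 3.2 with $m=n$. We have $N=T_{z\varphi_nw_n}\sigma_n$. For fixed $k$, write $\varphi_n=z^{n-k}\varphi_k+q$, so that

$$N=T_{\varphi_kw_n}S^{n-k+1}\sigma_n+T_{zqw_n}\sigma_n.$$

The first term tends to zero uniformly on $\mathbb T$, by (6.2) and $\|\varphi_kw_n\|_2=1$. The second is the analytic projection of $\overline{zqw_n}\,\sigma_n$. Covariance matching gives

$$\|qw_n\|_2^2=2-2\sqrt{r_n/r_k}\le2-2\sqrt{r_\infty/r_k},$$

which is small for large $k$, uniformly in $n$. By Kolmogorov's theorem [6], the analytic projection is bounded from $L^1$ to $L^{1/2}$. The Cauchy–Schwarz inequality therefore yields $\int|N|^{1/2}\to0$. For any $t>0$, (3.5) gives

$$\mathcal E(\sigma_n)\le\int\log\Big(1+\frac{|N|^2}{t^2}\Big)+\int\log\Big(1+\frac{t^2}{|\sigma_n|^2}\Big).$$

For fixed $t$ the first integral tends to zero, since $\log(1+x^2)\le C\sqrt x$. By uniform integrability, the second tends to zero with $t$, uniformly in $n$. Lemma 6.1 now gives $w_n\to w$.

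Conversely, consider the autoregressive process with $\gamma_{k-1}=1/2$ and all other Schur parameters zero. For $n\ge k$ we have $B\equiv-\frac12z^{n-k+1}$ modulo $z^{n+1}$, so $N(0)=-\frac12D_{n-k+1}$. Moreover,

$$|N(0)/D(0)|^2\le\int|N/D|^2\le-\int\log\big(1-|N/D|^2\big)=\mathcal E(\sigma_n).$$

If the filters converge, the loss tends to zero, and hence $D(0)\to1$ and $D_{n-k+1}\to0$. By (3.6), the coefficient of $z^{n-k+1}$ in $\sigma_n$ also tends to zero. As $k$ is arbitrary, (6.2) follows. ☐

For example, the numerators $1-(\rho_nz)^n$ with $0\le\rho_n<1$ satisfy the two hypotheses. They give convergence for every process exactly when $n(1-\rho_n)\to\infty$. The hypotheses cannot simply be dropped. Condition (6.1) holds whenever half of the zeros are at the origin, and Corollary 6.3(i) shows that convergence can then fail even for a first-order moving average.

## 7. Conclusions and Further Directions

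Up to absolute constants, the entropy that $m$ zeros can remove is $m\eta^{1/m}$ for complex filters and $m\Delta$ for real ones. Because of the $m$th root, Schur parameters that look negligible can still leave the zeros a great deal of influence. This accounts both for the flexibility of the parameterization in [2] and for the fact that a degree bound alone does not ensure consistency.

Some questions remain open. We have not determined the best constants in Theorems 2.2 and 2.4, nor the real analogue of Theorem 2.3. The flatness hypotheses of Theorem 6.4 are not claimed to be the weakest possible, and section 6 does not address sampling errors in the covariances. Finally, Proposition 3.2 uses the window only through a Blaschke product. This suggests looking for a similar law in Nevanlinna–Pick interpolation with degree constraint, where the positions of the interpolation points should enter.
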